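# A Short Proof for Differentially Private $\ell_1$-norm Linear Regression with Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu analyzed an $\epsilon$-differentially private exponential mechanism for $\ell_1$-norm linear regression whose covariates have only a $\theta$-th moment, $1<\theta\le2$. They obtained excess risk $\tilde O((d/(n\epsilon))^{1-1/\theta})$ when the moment bound is on the norm, and $\tilde O(d/(n\epsilon)^{1-1/\theta})$ when it is on each coordinate. We derive these results, for all $\theta$ at once, from one estimate of the probability that the mechanism returns a given point. The proof uses no utility theorem for the exponential mechanism, no deviation bound for the empirical risk, and no guarantee for a non-private estimator. It also covers a centered score, which removes a moment condition on the response that the original argument uses implicitly.

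## I. Introduction

In differentially private stochastic convex optimization (DP-SCO), one minimizes a population risk from $n$ independent samples while protecting each sample. Much of the theory assumes uniformly Lipschitz losses, which excludes regression with unbounded covariates. Wang and Xu [1] removed this restriction for the loss $|y-\langle x,w\rangle|$ under pure $\epsilon$-DP. Their algorithm truncates the loss and runs the exponential mechanism on a net of the parameter set.

Their analysis reaches the population minimizer through three data-dependent points: the empirical minimizer on the net, the empirical minimizer on the whole set, and a rounding of the latter. It combines the utility theorem for the exponential mechanism, two uniform deviation inequalities, and a risk bound for the non-private estimator. That last bound needs a further deviation inequality to control points off the net. The argument is carried out once for $\theta=2$ and again for $\theta<2$.

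These intermediate steps can all be dropped. Our contributions are the following.

- We prove Theorems 1 and 2 of [1] together, with explicit constants. The probability of returning a net point is at most the ratio of its weight to the weight of one fixed good point. This ratio is a product of independent factors, and one use of convexity bounds its mean. Summing over the bad points ends the proof.
- The original argument uses a moment bound on the residual $y-\langle x,w^*\rangle$ that is absent from its statement and necessary for its algorithm. Our proof is unchanged if a function of the sample is subtracted from the loss. This gives the same rates under the covariate assumptions alone.

## II. Related Work

The truncation function is due to Catoni [2]. Zhang and Zhou [3] applied it to non-private $\ell_1$ regression, and Chen, Jin, Li and Xu [4] extended it to $\theta<2$. The analysis in [1] is built on [3] and [4]. The exponential mechanism is due to McSherry and Talwar [5]. Its usual analysis in learning, as in Kasiviswanathan et al. [6], first bounds the empirical error of the output and then applies uniform convergence.

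Among later results, Tao et al. [7] study DP-SCO with coordinatewise gradient moments of order in $(1,2]$. Lowy [8] obtains nearly optimal $\epsilon$-DP rates for general convex losses with moments of order at least two. At $\theta=2$ his bound has no $\log n$ factor and no residual condition, and his algorithm is efficient. That proof uses population localization, Lipschitz extensions and recursive output perturbation. It concerns a different algorithm, and the theorem does not cover $\theta<2$. Our aim is a short proof of the bounds in [1], and we claim no new rate.

The device of averaging a ratio of weights over the data comes from the theory of Gibbs posteriors; see Zhang [9] and, closest to our use, Syring and Martin [10, Section 3.2]. The latter bound the numerator in expectation and the denominator in probability. On a finite net the denominator can be replaced by one of its terms, and Catoni's inequalities then bound the whole ratio. Audibert and Catoni [11] and Holland [12] earlier combined truncation with Gibbs-type estimators. Subtracting a function of the sample from the loss is a classical device, found in Huber [13].

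## III. Preliminaries

**Definition 1 (Differential privacy [14]).** A randomized algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)$ for every event $S$ whenever $D'$ is obtained from $D$ by replacing one record.

The dataset $D=(z_1,\dots,z_n)$ consists of independent copies of $z=(x,y)\in\mathbb R^d\times\mathbb R$. The parameter set $\mathcal W\subset\mathbb R^d$ has diameter $\Delta\in(0,\infty)$. As in [1], the population risk is finite and has a minimizer $w^*$ in $\mathcal W$. We write

$$L(w)=\mathbb E|y-\langle x,w\rangle|,\qquad \mathcal E(w)=L(w)-L(w^*).$$

**Definition 2 ($\zeta$-net).** A subset of $\mathcal W$ is a $\zeta$-net if the closed Euclidean balls of radius $\zeta$ around its points cover $\mathcal W$. The least size of such a net is denoted $N=N(\mathcal W,\zeta)$.

For $\zeta\le\Delta$ we have the standard bound

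$$N\le(3\Delta/\zeta)^d.\tag{1}$$

Indeed, a maximal $\zeta$-separated subset is a net, and the open balls of radius $\zeta/2$ around its points are disjoint and lie in a ball of radius $\Delta+\zeta/2$.

## IV. Main Methods

### A. Bounded $\theta$-th moment case

Fix $\theta\in(1,2]$. We consider the two moment conditions of [1].

**Assumption 1.** $\mathbb E\|x\|_2^\theta\le\tau^\theta$.

**Assumption 2.** $\mathbb E|x_j|^\theta\le\tau^\theta$ for every $j\in[d]$.

Let $\psi$ be the odd function with $\psi(t)=-\log(1-t+t^\theta/\theta)$ for $0\le t\le1$ and $\psi(t)=\log\theta$ for $t\ge1$. For all real $t$,

$$|\psi(t)|\le\log\theta,\qquad e^{\pm\psi(t)}\le1\pm t+|t|^\theta/\theta.\tag{2}$$

By oddness it suffices to check $t\ge0$. On $[0,1]$ the function $1-t+t^\theta/\theta$ decreases from $1$ to $1/\theta$, which gives the first bound. On this interval the minus case is an equality, and the plus case follows from $(1+t^\theta/\theta)^2-t^2\ge1+2t^\theta/\theta-t^2\ge1$. For $t\ge1$ the left sides are constant and the right sides are nondecreasing.

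We apply $\psi$ to $f(w,z)=|y-\langle x,w\rangle|-b(z)$, where $b$ is a fixed offset. Let $\sigma$ be any number such that

$$\mathbb E|f(w,z)|^\theta\le\sigma^\theta\quad\text{for all }w\in\mathcal W.\tag{3}$$

Under Assumption 1, two offsets are of interest.

- **Plain score:** $b=0$. This is the score of [1]. By Minkowski's inequality we may take $\sigma=r+\Delta\tau$, where $r^\theta=\mathbb E|y-\langle x,w^*\rangle|^\theta$.
- **Centered score:** $b(z)=|y-\langle x,w_0\rangle|$ for any fixed $w_0\in\mathcal W$. Then $|f(w,z)|\le\Delta\|x\|_2$, so we may take $\sigma=\Delta\tau$.

> **Algorithm 1** (the mechanism of [1], with an offset)
>
> **Input:** dataset $D$; parameters $\beta,\iota,\zeta>0$; offset $b$.
>
> 1. Fix a $\zeta$-net of $\mathcal W$ of size $N$, independently of $D$.
> 2. Return a net point $\tilde w$ drawn with probabilities
> $$p_D(w)\propto\exp\Big(-\beta\sum_{i=1}^n\psi\big(\iota f(w,z_i)\big)\Big).$$

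**Theorem 1.** *Algorithm 1 is $\epsilon$-DP whenever $\beta\le\epsilon/(4\log\theta)$. Suppose Assumption 1 and (3) hold, and put $\lambda=\min\{\beta,1/2\}$. For all $\beta,\iota,\zeta>0$ and $\eta\in(0,1)$, with probability at least $1-\eta$ over the data and the algorithm,*

$$\mathcal E(\tilde w)\le\zeta\tau+\frac2\theta\,\iota^{\theta-1}\sigma^\theta+\frac{1}{n\iota\lambda}\log\frac N\eta.\tag{4}$$

*In particular, let $\sigma\ge\Delta\tau$, $\bar\epsilon=\min\{\epsilon,1\}$ and $H\ge d\log(3n)+\log(1/\eta)$. The choices $\beta=\epsilon/(4\log\theta)$, $\zeta=\Delta/n$ and $\iota=\sigma^{-1}(H/(n\bar\epsilon))^{1/\theta}$ give*

$$\mathcal E(\tilde w)\le6\sigma\Big(\frac{H}{n\bar\epsilon}\Big)^{\frac{\theta-1}{\theta}}.\tag{5}$$

*Under Assumption 2 the same statements hold with $\tau$ replaced by $d^{1/\theta}\tau$, including in the two values of $\sigma$ above.*

**Remark 1.** For $n\ge3$ and $\eta\le1/e$ we may take $H=3d\log n\log(1/\eta)$. For $\epsilon=O(1)$, the bound (5) then becomes

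$$O\bigg(\Delta\tau\Big(\frac{d\log n\log\frac1\eta}{n\epsilon}\Big)^{\frac{\theta-1}\theta}\bigg)\quad\text{and}\quad O\bigg(\Delta\tau d\Big(\frac{\log n\log\frac1\eta}{n\epsilon}\Big)^{\frac{\theta-1}\theta}\bigg)\tag{6}$$

under Assumptions 1 and 2 respectively. These are the rates of [1]. They hold for the plain score when $r=O(\Delta\tau)$, and for the centered score with no condition on $r$. The proofs in [1] use both $r=O(\Delta\tau)$ and $\epsilon=O(1)$ in their final simplifications. The Appendix shows that their statements fail if either $r$ or $\epsilon$ is unrestricted.

**Proof of Theorem 1.** *Privacy.* By (2), replacing one record changes each exponent by at most $2\beta\log\theta\le\epsilon/2$. Each weight, and hence the sum of the weights, changes by a factor of at most $e^{\epsilon/2}$. So $p_D(w)$ changes by a factor of at most $e^\epsilon$.

*Utility.* Fix a net point $v$ within distance $\zeta$ of $w^*$. It does not depend on the data, and $\mathcal E(v)\le\zeta\,\mathbb E\|x\|_2\le\zeta\tau$. Given a net point $w$, put $A_i=\iota f(v,z_i)$ and $B_i=\iota f(w,z_i)$. Since probabilities are at most one and $\lambda\le\beta$,

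$$p_D(w)\le p_D(w)^{\lambda/\beta}\le\Big(\frac{p_D(w)}{p_D(v)}\Big)^{\lambda/\beta}=\prod_{i=1}^ne^{\lambda\psi(A_i)-\lambda\psi(B_i)}.\tag{7}$$

Convexity of the exponential with weights $\lambda,\lambda,1-2\lambda$, followed by (2), gives

$$\begin{aligned}e^{\lambda\psi(A_i)-\lambda\psi(B_i)}&\le\lambda e^{\psi(A_i)}+\lambda e^{-\psi(B_i)}+1-2\lambda\\&\le1+\lambda\Big(A_i-B_i+\frac{|A_i|^\theta+|B_i|^\theta}{\theta}\Big).\end{aligned}$$

The offset cancels in $A_i-B_i$, so $\mathbb E(A_i-B_i)=\iota(\mathcal E(v)-\mathcal E(w))$. The factors in (7) are positive and independent. Taking expectations and using (3) and $1+u\le e^u$, we get

$$\Pr(\tilde w=w)=\mathbb E\,p_D(w)\le\exp\Big(-n\iota\lambda\Big[\mathcal E(w)-\zeta\tau-\frac2\theta\iota^{\theta-1}\sigma^\theta\Big]\Big).$$

If $\mathcal E(w)$ exceeds the right side of (4), this probability is less than $\eta/N$. There are at most $N$ such points, so (4) follows.

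*Rates.* With the stated parameters, $\log(N/\eta)\le H$ by (1), and $\lambda\ge\bar\epsilon/3$ because $4\log2<3$. Also $H/\bar\epsilon\ge1$. The three terms of (4) are therefore at most $1$, $2$ and $3$ times $\sigma(H/(n\bar\epsilon))^{1-1/\theta}$, which gives (5). Finally, $\|x\|_2^\theta\le\sum_j|x_j|^\theta$ for $\theta\le2$, so Assumption 2 implies Assumption 1 with $d^{1/\theta}\tau$ in place of $\tau$. $\blacksquare$

### B. Bounded second moment case

Theorem 1 of [1] needs no separate argument. Substituting $\theta=2$, $b=0$ and $\beta=\epsilon/(4\log2)$ above gives the following.

**Corollary 1.** *With these choices Algorithm 1 is $\epsilon$-DP for every $\epsilon>0$. Under Assumption 1, for all $\iota,\zeta>0$, with probability at least $1-\eta$,*

$$\mathcal E(\tilde w)\le\zeta\tau+\iota\sup_{w\in\mathcal W}\mathbb E(y-\langle x,w\rangle)^2+\frac{\max\{2,\,4\log2/\epsilon\}}{n\iota}\log\frac N\eta.\tag{8}$$

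*In the setting of Remark 1, the excess risk is*

$$O\bigg(\Delta\tau\sqrt{\frac{d\log n\log\frac1\eta}{n\epsilon}}\bigg)\quad\text{and}\quad O\bigg(\Delta\tau\sqrt{\frac{d^2\log n\log\frac1\eta}{n\epsilon}}\bigg)$$

*under Assumptions 1 and 2 respectively.*

**Remark 2.** The explicit inequality reached in the proof of [1, Theorem 1] has coefficients $3$, $5/2$ and $3+4\log2/\epsilon$ where (8) has $1$, $1$ and $\max\{2,4\log2/\epsilon\}$. It also has an extra term $\iota\zeta^2\tau^2$ and failure probability $4\eta$. Thus (8) is at least as strong for every value of the parameters.

**Remark 3.** Where the printed statements of [1] differ from their proofs, we follow the proofs: the bounds concern the private output $\tilde w$, the logarithmic term is $\log(N/\eta)$, and $\beta=\epsilon/(4\log\theta)$. The pseudocode of [1] displays $\beta=\epsilon/\log\theta$. Inequality (4) covers that value too, and our privacy argument gives $2\epsilon$-DP for it, since the plain summands lie in $[0,\log\theta]$. In the coordinatewise case of [1, Theorem 2], the exponent in the choice of $\iota$ should read $1/\theta$.

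## Appendix

These examples justify the last sentence of Remark 1 and are not used in the proof. In both, $d=1$, $\mathcal W=[0,1]$ and $x\equiv1$, so $\Delta=\tau=1$.

*The plain score needs a condition on the response.* Given $\iota$, let $y\equiv-1/\iota$ or $y\equiv1+1/\iota$. In both cases $\psi(\iota|y-w|)=\log\theta$ throughout $\mathcal W$, so the output is uniform on the net. The excess risks are $w$ and $1-w$ respectively. In one of the two cases, therefore, $\mathcal E(\tilde w)\ge1/2$ with probability at least $1/2$, however large $n$ is.

*No bound can vanish as $\epsilon\to\infty$.* Let $y$ be Bernoulli with mean $1/3$ or $2/3$. The excess risks are $w/3$ and $(1-w)/3$. Under either law, all responses are zero with probability at least $3^{-n}$. On that dataset, any algorithm puts mass at least $1/2$ on one of $[0,1/2]$ and $[1/2,1]$. Hence, under one of the laws, its excess risk is at least $1/6$ with probability at least $3^{-n}/2$. For fixed $n$ and $\eta<3^{-n}/2$, a valid bound must be at least $1/6$ for every $\epsilon$.
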